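# Triad Constraints and the Causal Direction of Latent Variables: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triad constraint of Cai et al. [2019] orients an edge between two latent variables by one independence test on three observed variables. The existing justification rests on the Darmois-Skitovich theorem, whose standard proof uses finite differences and Marcinkiewicz's theorem on entire characteristic functions. In this paper, we give a short proof that uses none of these. One mixed derivative of the log characteristic function removes the measurement errors and shows that a constraint holding in the wrong direction makes the latent characteristic functions Gaussian near zero. One explicit limit then shows that they are Gaussian everywhere. We obtain both the theorem and its converse, with no moments beyond the second and no genericity assumption.

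## 1 Introduction

Methods for learning linear causal models with latent variables draw on two kinds of information. Covariance constraints, such as the Tetrad constraints used by Silva et al. [2006], locate latent variables but may leave the edges between them unoriented. Non-Gaussianity supplies orientations, as in the residual test of Shimizu et al. [2011] for observed variables. Cai et al. [2019] carried this test over to latent variables. Their main result, Theorem 1, reads the direction of an unconfounded latent edge from the independence of a "pseudo-residual" and a reference variable.

Several lines of work bear on the proof of this result. Cai et al. expand the variables in their noise terms and apply the Darmois-Skitovich (D-S) theorem: if two linear forms in independent variables are independent, then every variable occurring in both is Gaussian [Kagan et al., 1973]. Xie et al. [2020] and Dai et al. [2022] generalized the constraint, and the characterization of Dai et al. again rests on D-S. Forré [2026] gives a recent self-contained route to D-S, through finite differences, Fréchet's functional equation and Marcinkiewicz's theorem. Arguments based on cumulants or mean independence [Schkoda et al., 2024; Mesters et al., 2026] need higher moments or non-cancellation conditions, so they do not cover every non-Gaussian law. Finally, the special case of D-S for the sum and difference of two variables [Kac, 1939; Bernstein, 1941] has elementary proofs [Mironyuk, 2004]. A familiar one shows that the characteristic functions have no zeros and then differentiates their logarithms twice; see, e.g., Shkel [2025].

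These elementary proofs do not cover the Triad setting, which has measurement errors. The characteristic function of an error may vanish outside a small interval, and then the functional equation is available only near zero. We borrow the classical differentiation, carry it out near zero only, and finish with an approximation lemma. Separating independent errors in a joint characteristic function is also an old device [Kotlarski, 1967]. The statement of our lemma is classical, and is usually derived from moments or analytic continuation [Lukacs, 1970]. We prove it with a variant of the standard superoscillating sequence [Aharonov et al., 2017], which we have not seen used for this purpose.

Our contributions are 1) a proof of the direction theorem and its converse from basic properties of characteristic functions, and 2) a derivation, from the same calculation, of a test that separates the children of different latent variables.

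## 2 Problem Definition

All variables are centered, and constants count as Gaussian. The direction theorem concerns the following configuration.

**Definition 1** (Unconfounded triple). *Let one of the latent variables $L_a,L_b$ be the cause, denoted by $C$, and let the other equal $\alpha C+\varepsilon$. We write $L_a\to L_b$ if $C=L_a$, and $L_b\to L_a$ if $C=L_b$. The observed variables*

$$X_i=aL_a+\varepsilon_i,\qquad X_j=bL_b+\varepsilon_j,\qquad X_k=cL_b+\varepsilon_k$$

*form an unconfounded triple if:*

1) *[Nonzero Strengths] $\alpha abc\neq0$;*
2) *[Independence] $C,\varepsilon,\varepsilon_i,\varepsilon_j,\varepsilon_k$ are mutually independent;*
3) *[Existence of Covariances] $C$ and $\varepsilon$ have finite positive variances, and $\varepsilon_i,\varepsilon_j,\varepsilon_k$ are integrable.*

These are the two structures analyzed by Cai et al. [2019, Section A.1]. There, $C$ and $\varepsilon$ are the noise terms of the two latent variables, and all five noise terms are non-Gaussian. Section 5 treats pairs of latent variables that have further ancestors.

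## 3 Triad Constraints: Direction from One Mixed Derivative

We first recall the constraint.

**Definition 2** (Triad constraint; Cai et al., 2019). *For distinct correlated variables $X_i,X_j,X_k$, put*

$$E_{(i,j\,|\,k)}:=X_i-\theta X_j,\qquad \theta:=\frac{\operatorname{Cov}(X_i,X_k)}{\operatorname{Cov}(X_j,X_k)}.$$

*The pair $\{X_i,X_j\}$ and the reference $X_k$ satisfy the Triad constraint if $E_{(i,j\,|\,k)}$ is independent of $X_k$, and violate it otherwise.*

**Theorem 1.** *Let $X_i,X_j,X_k$ be an unconfounded triple.*

*(i) If $\{X_i,X_j\}$ and $X_k$ violate the Triad constraint, then $L_a\to L_b$.*

*(ii) Conversely, if $L_a\to L_b$ and at least one of $C,\varepsilon$ is non-Gaussian, then they violate it.*

Part (i) is the implication stated by Cai et al. Part (ii) is established in their proof, with all noise terms non-Gaussian. It is the harder part, and the direction is identifiable only because both parts hold.

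Section A.1 of the Supplementary Material contains the proof. For (ii), write $L_b=A+B$ with $A=\alpha L_a$ and $B=\varepsilon$, and let $\psi_A,\psi_B$ be their log characteristic functions. The mixed derivative of the Triad constraint is

$$(1-\theta)\,\psi_A''(x)=\theta\,\psi_B''(y)\qquad\text{for all small }x,y. \tag{1}$$

The two sides depend on different variables, so both are constant, and $\psi_A,\psi_B$ are quadratic near zero. This is the saving over the D-S route, which first obtains polynomials and then needs Marcinkiewicz's theorem to bring their degree down to two.

**Example 1.** *If $A$ and $B$ are independent uniform signs, then $\theta=1/2$ and $\psi_A=\psi_B=\log\cos$. Equation (1) would give $\cos^2x=\cos^2y$ for all small $x,y$, so the constraint is violated, whatever the measurement errors are.*

*If instead $A$ and $B$ are both Gaussian, then the latent parts of the pseudo-residual and of $X_k$ are jointly Gaussian and uncorrelated, so the constraint holds. Thus the hypothesis of (ii) cannot be weakened.*

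## 4 Triad Constraint-Based Separation of Clusters

Cai et al. also use Triad constraints to find clusters, that is, sets of observed variables with the same latent parent. The calculation behind Theorem 1 handles the configuration considered in their proof of that criterion, in which two latent variables have two observed children each. Confounders are now allowed.

**Theorem 2.** *Let $L_a,L_b$ have finite variances and correlation $\rho$ with $0<|\rho|<1$, and let $L_a$ be non-Gaussian. Let $X_i,X_l$ be nonzero multiples of $L_a$ plus errors, and $X_j,X_k$ nonzero multiples of $L_b$ plus errors. Suppose that the four errors are integrable, and that they and the vector $(L_a,L_b)$ are mutually independent. Then $\{X_i,X_j\}$ violates the Triad constraint with at least one of the references $X_k,X_l$.*

See Section A.2 for the proof. The next example shows why we keep the two references outside the tested set.

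**Example 2.** *Take $L_1\to L_2$, $L_1\to\{X_1,X_2\}$ and $L_2\to\{X_3,X_4\}$, and let $S=\{X_2,X_3,X_4\}$. The only outside reference is $X_1$. The pairs containing $X_2$ satisfy the constraint by Theorem 1(i). So does $\{X_3,X_4\}$, whose pseudo-residual involves only their two errors. Yet $S$ is not a cluster. Hence Theorem 2 of Cai et al., which is stated for arbitrary correlated sets $S$, needs a proviso on the available references.*

## 5 Discussion of the Assumptions

Definition 1 also covers a pair of latent variables inside a larger graph. A *confounder* of the pair is a third variable with a directed path to each member that avoids the other. A child is *pure* if it has only one parent.

**Proposition 1.** *Consider a linear acyclic model with independent non-Gaussian noise terms of finite variance, in which no observed variable is an ancestor of a latent one. Let $L_a,L_b$ be adjacent latent variables without confounders. Let $X_i$ be a pure observed child of $L_a$, let $X_j,X_k$ be distinct pure observed children of $L_b$, and suppose the three are correlated. Then (a) they form an unconfounded triple, and (b) the cause $C$ is non-Gaussian. Consequently, the Triad constraint is violated if and only if $L_a\to L_b$.*

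The implication stated by Cai et al. needs only (a), which is a substitution. Claim (b) holds by assumption when $C$ is a root, as it is in their proof. To extend the converse to a cause with ancestors, we need Cramér's theorem that independent summands of a Gaussian variable are Gaussian [Cramér, 1936]. Section A.3 includes its short classical proof. This extension is the only place where we use the theory of entire functions, and Theorems 1 and 2 do not depend on it.

Finite variance of the latent variables is what permits the differentiation. The D-S theorem holds without it, but the Triad setting already requires it, since $\theta$ is computed from these variances. We assume no densities or higher moments, and the characteristic functions may have zeros.

## 6 Conclusion

We proved the Triad direction theorem and its converse with one mixed derivative and one limit, in place of the Darmois-Skitovich theorem. The converse holds exactly when the cause or the disturbance of the effect is non-Gaussian. The same calculation separates the children of two different latent variables. The recursive learning algorithm of Cai et al. is outside the scope of this paper.

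## References

Y. Aharonov, F. Colombo, I. Sabadini, D. C. Struppa, and J. Tollaksen. The mathematics of superoscillations. *Memoirs of the AMS*, 247, 2017. arXiv:1511.01938.

S. N. Bernstein. On a property characterizing Gauss's law. *Trudy Leningrad. Politekhn. Inst.*, 1941.

R. Cai, F. Xie, C. Glymour, Z. Hao, and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41, 1936.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

M. Kac. On a characterization of the normal distribution. *Amer. J. Math.*, 61, 1939.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

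I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20, 1967.

E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.

G. Mesters, A. Ribot, A. Seigal, and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.

M. V. Mironyuk. On the Bernstein functional equation. *Mat. Fiz. Anal. Geom.*, 11(2):177–188, 2004.

D. Schkoda, E. Robeva, and M. Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

S. Shimizu et al. DirectLiNGAM: A direct method for learning a linear non-Gaussian structural equation model. *JMLR*, 12, 2011.

Y. Shkel. *Advanced Probability & Applications*, Problem Set 8, Problem 1. EPFL, 2025.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.

F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

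---

# Supplementary Material

## A Proofs of the Theorems and the Proposition

For a random variable or vector $Y$, let $\psi_Y(t)=\log\mathbb E\,e^{\mathrm i\,t\cdot Y}$, using the principal logarithm for $t$ near $0$. Near $0$, this function is additive over independent summands, and it is $C^2$ if $Y$ has finite second moments. We need one lemma.

**Lemma 1.** *If the characteristic functions of a random variable $Y$ and a Gaussian variable $G$ agree on $[-2h,2h]$ for some $h>0$, then $Y$ is Gaussian.*

*Proof.* Fix $t\in\mathbb R$ and put

$$P_n(x)=\Big(1+\frac{\mathrm i t}{h}\sin\frac{hx}{n}\Big)^n .$$

For every real $x$, we have $P_n(x)\to e^{\mathrm itx}$ and $|P_n(x)|\le(1+|tx|/n)^n\le e^{|tx|}$. Both $P_n$ and $|P_n|^2$ are finite linear combinations of functions $e^{\mathrm i\omega x}$ with $|\omega|\le2h$. Hence

$$\mathbb E P_n(Y)=\mathbb E P_n(G),\qquad \mathbb E|P_n(Y)|^2=\mathbb E|P_n(G)|^2\le\mathbb E\,e^{2|tG|}<\infty .$$

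The second relation makes $P_n(Y)$ and $P_n(G)$ uniformly integrable. Letting $n\to\infty$ in the first gives $\mathbb E\,e^{\mathrm itY}=\mathbb E\,e^{\mathrm itG}$. Since $t$ was arbitrary, $Y$ has the law of $G$. $\square$

### A.1 Proof of Theorem 1

*Proof.* Put $A=\alpha C$ and $B=\varepsilon$, so that the effect is $A+B$. Rescaling $X_i$ rescales the pseudo-residual, and rescaling $X_j$ or $X_k$ leaves it unchanged. We may therefore assume that each child of the cause is $A$ plus an error, and each child of the effect is $A+B$ plus an error. Call the rescaled errors $N_i,N_j,N_k$.

(i) Suppose $L_b\to L_a$. Then

$$X_i=A+B+N_i,\qquad X_j=A+N_j,\qquad X_k=A+N_k .$$

Thus $\theta=1$, and $E_{(i,j\,|\,k)}=B+N_i-N_j$ is independent of $X_k$. A violation therefore forces $L_a\to L_b$.

(ii) Suppose $L_a\to L_b$. Then

$$X_i=A+N_i,\qquad X_j=A+B+N_j,\qquad X_k=A+B+N_k, \tag{2}$$

so $\theta=\operatorname{Var}A/(\operatorname{Var}A+\operatorname{Var}B)\in(0,1)$. The pseudo-residual is $R=(1-\theta)A-\theta B+M$, where $M=N_i-\theta N_j$. For small $s,t$,

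$$\psi_{(R,X_k)}(s,t)=\psi_A\big(t+(1-\theta)s\big)+\psi_B(t-\theta s)+\psi_M(s)+\psi_{N_k}(t). \tag{3}$$

If the constraint holds, the left side is $\psi_R(s)+\psi_{X_k}(t)$. The sum of the first two terms on the right, which is $C^2$, is then a function of $s$ plus a function of $t$. So its mixed derivative $\partial_s\partial_t$ vanishes:

$$(1-\theta)\,\psi_A''\big(t+(1-\theta)s\big)=\theta\,\psi_B''(t-\theta s).$$

Taking $t=\theta s$ shows that $\psi_A''(s)$ is constant for small $s$. Taking $t=-(1-\theta)s$ shows the same for $\psi_B''(-s)$. Since $\psi_A(0)=\psi_A'(0)=0$ and $\psi_A''(0)=-\operatorname{Var}A$, we get $\psi_A(s)=-s^2\operatorname{Var}(A)/2$ near $0$, and likewise for $B$. By Lemma 1, both $A$ and $B$ are Gaussian, contrary to the hypothesis. $\square$

### A.2 Proof of Theorem 2

*Proof.* Put

$$A=\frac{\operatorname{Cov}(L_a,L_b)}{\operatorname{Var}L_a}\,L_a,\qquad B=L_b-A.$$

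These are uncorrelated, and they have positive variances because $0<|\rho|<1$. After rescaling, (2) holds and $X_l=A+N_l$.

Suppose both constraints hold. The one with reference $X_l$ says that $A+N_l$ is independent of $X_j-X_i=B+N_j-N_i$. Taking log characteristic functions and cancelling the error terms gives

$$\psi_{(A,B)}(x,y)=\psi_A(x)+\psi_B(y)\qquad\text{for small }x,y.$$

Hence (3) remains valid, with the same formula for $\theta$. By the argument following (3), the constraint with reference $X_k$ makes $A$ Gaussian. Since $A$ is a nonzero multiple of $L_a$, this is a contradiction. $\square$

### A.3 Proof of Proposition 1

*Proof.* (a) Let $C\to D$ be the edge between $L_a$ and $L_b$. Substitute the structural equations repeatedly into the equation of $D$, never expanding $C$. This gives $D=\alpha C+\varepsilon$, where $\varepsilon$ is the noise of $D$ plus a combination of the noises of variables with a directed path to $D$ avoiding $C$. None of these variables is an ancestor of $C$, since it would be a confounder. Nor is $D$, by acyclicity.

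Thus $C$, $\varepsilon$ and the three measurement errors are built from disjoint sets of noise terms, and are mutually independent. Each of $C,\varepsilon$ contains a nonconstant noise term with coefficient one, so it has positive variance. The observed variables are correlated, so $\alpha abc\ne0$.

(b) We follow the classical proof of Cramér's theorem. Write $C=Y+Z$, where $Y$ is the noise of $C$ and $Z$ is independent of $Y$. Suppose $C\sim\mathcal N(0,\sigma^2)$. For real $r$,

$$\mathbb E e^{rY}\;\mathbb E e^{rZ}=e^{\sigma^2r^2/2}.$$

Both factors are at least $1$ by Jensen's inequality, so both are at most $e^{\sigma^2r^2/2}$. They therefore extend to entire functions, whose product $e^{\sigma^2z^2/2}$ has no zeros. Hence $\mathbb Ee^{zY}=e^{K(z)}$, with $K(z)=\sum_{n\ge1}k_nz^n$ entire and $\operatorname{Re}K(z)\le\sigma^2|z|^2/2$. For $n\ge1$ and $r>0$,

$$|k_n|r^n=\frac1\pi\left|\int_0^{2\pi}\Big(\frac{\sigma^2r^2}{2}-\operatorname{Re}K(re^{\mathrm i\phi})\Big)e^{-\mathrm in\phi}\,d\phi\right|\le\sigma^2r^2,$$

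because the bracket is nonnegative and has mean $\sigma^2r^2/2$. Letting $r\to\infty$ gives $k_n=0$ for $n\ge3$. So $K(z)=z^2\operatorname{Var}(Y)/2$ and $Y$ is Gaussian, a contradiction.

The last assertion of the proposition now follows from Theorem 1. $\square$
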